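# Recovering Dose-Averaged Effects without Local Dependence: Near-Minimax Designs for Network Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one randomised experiment can recover a mechanism-level causal effect if neither dependence nor interference is assumed to decay. Bounded outcomes arise on a known weighted network by maximising a potential function, or as a draw from the associated Markov random field. Units have arbitrary payoffs and independent shocks, and the treatment dose acts as a per-unit incentive on the outcome. In this class, a contrast between two fixed network-wide doses cannot be recovered uniformly on any connected network. For contrasts averaged over doses, the minimax risk over all designs and estimators lies between constant multiples of $\rho/\log(e/\rho)$ and $\rho$ on every network, where $\rho$ measures the cost of cutting the network into small clusters. Such effects are therefore recoverable exactly when no expander contains a positive fraction of the units. On the $d$-dimensional lattice the exact rate is $n^{-1/(d+2)}$. Randomising a continuous dose across clusters attains the upper bound. Under conditions on the clusters and a variance lower bound, ordinary cluster-robust intervals are asymptotically valid.

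## 1. Introduction

An experiment on a network is usually run to predict what a policy would achieve if it were applied to everyone. Subsidies for a new technology, price changes on a platform and incentives for vaccination are typical cases. In each, people respond to their neighbours, who respond to theirs. A small disturbance may then travel across the whole network, and the result of one experiment may say little about the result of the next.

Yang (2025) formalises this concern through random potential outcomes $\tilde y_i(z,\omega)$, which depend on the assignment $z$ and a latent environment $\omega$. Mechanism-level estimands average over $\omega$, although the experimenter sees only one draw of it. Yang shows that they are recoverable when the dependency neighbourhoods have average size $o(n)$, and notes that a common shock can destroy recoverability. That paper also suggests that the design itself may supply the required structure.

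Local dependence is difficult to justify when units are in equilibrium with one another. Even if each unit interacts with only two others, one unit's shock can determine every outcome. A common shock is then produced by the interaction itself. We ask on which networks a design can overcome this, and at what rate.

We answer the question for mechanisms in which a dose $z_i\in[0,1]$ rewards the outcome of unit $i$, and neighbours interact through bounded pairwise terms of a potential function. The targets are averages of the network-wide dose–response curve,

$$
\tau_n=\int_0^1\psi(u)\,\mu_n(u)\,du,\qquad
\mu_n(u)=\mathbb E_\omega\Big[\frac1n\sum_{i=1}^n\tilde y_i(u\mathbf 1,\omega)\Big], \tag{1.1}
$$

where $\psi$ has bounded variation. These estimands include spillovers of every order.

For a partition of the units into clusters $B$, let $\varepsilon$ be the total weight of ties between clusters divided by $n$, and let $\delta^2=\sum_B|B|^2/n^2$. Write $\rho_n$ for the smallest possible value of $\varepsilon+\delta$. For any non-zero $\psi$ integrating to zero, our main result bounds the minimax mean absolute error $\mathcal R_n$ by

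$$
c_\psi\,\frac{\rho_n}{\log(e/\rho_n)}\le\mathcal R_n\le C_\psi\,\rho_n . \tag{1.2}
$$

The constants do not depend on the network, its degrees or the interaction strengths. The lower bound applies to every design and every estimator, and is proved using noiseless coordination games.

The upper bound rests on a simple observation. At one particular dose, the surroundings of a cluster may control all its outcomes. Integrated over doses, however, the cluster's total outcome is a difference of two values of the optimised potential. The surroundings can change that difference by at most the weight of the ties leaving the cluster. This controls the bias. The harder step is to control the fluctuations at the same order, since all clusters may respond together.

Existing design theory generally limits how far interference travels. Graph cluster randomisation (Ugander et al., 2013) and the minimax theory of Kandiros, Harshaw and Sävje (2026) assume neighbourhood interference. Viviano et al. (2023) obtain essentially our trade-off between cut ties and squared cluster sizes, as a criterion for choosing among cluster designs under spillovers from direct neighbours. Leung (2022) and Faridani and Niehaus (2022) derive rate-optimal spatial designs when interference decays at a prescribed rate. Leung (2023) justifies cluster-robust inference with low-conductance clusters under weak dependence. None of these range or decay conditions need hold here. We assume an equilibrium structure in their place.

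Markov random fields are used for causal inference by Tchetgen Tchetgen, Fulcher and Shpitser (2021) and Bhattacharya and Sen (2024, 2025), the last of which studies strong interaction. Those methods fit parameters shared across units. In the present model every unit and every tie has its own unknown payoff, and nothing is fitted.

Several ingredients have earlier sources. The integral identity is the envelope theorem (Milgrom and Segal, 2002). Combining convexity of the free energy with a boundary estimate is central to the work of Aizenman and Wehr (1990) and Dario, Harel and Peled (2024) on disordered spin systems. The lower bound combines Le Cam's method with a variant of expander decomposition (Kannan, Vempala and Vetta, 2004). Our contributions are the decoupling inequality in Theorem 1, the characterisation (1.2), and the resulting inference.

Section 2 defines the model and estimands. Section 3 gives the recoverability results, and Section 4 treats confidence intervals. Section 5 considers outcomes without a potential function and binary treatments. Section 6 discusses limitations. Proofs are in Appendix B.

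## 2. Equilibrium Potential Outcomes and Dose-Averaged Estimands

A network is a known symmetric array of weights $w_{ij}\ge0$ on $n$ units. For disjoint sets of units, write $w(A,A')=\sum_{i\in A,\,j\in A'}w_{ij}$, and put $W_A=w(A,A^c)$.

**Assumption 1 (Stochastic Environment).** The environment $\omega=(\omega_0,\omega_1,\dots,\omega_n)$ has independent components.

The component $\omega_i$ is the shock of unit $i$. The component $\omega_0$ carries any randomness used to select an equilibrium.

**Assumption 2 (Equilibrium Mechanism).** Each unit takes an action $x_i$ in a finite set and has outcome $y_i(x_i,\omega_i)\in[0,1]$. The potential is

$$
H(x;z,\omega)=\sum_i\big\{z_i\,y_i(x_i,\omega_i)+U_i(x_i,\omega_i)\big\}
+\sum_{i<j}U_{ij}(x_i,x_j,\omega_i,\omega_j),
$$

where $0\le U_{ij}\le w_{ij}$. There is a noise level $T\in[0,1]$ such that, for every $z$:

- if $T=0$, the action profile $X(z,\omega)$ is a maximiser of $H(\cdot\,;z,\omega)$;
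- if $T>0$, its law given $\omega_1,\dots,\omega_n$ is proportional to $\exp\{H(x;z,\omega)/T\}$.

The potential outcomes are $\tilde y_i(z,\omega)=y_i(X_i(z,\omega),\omega_i)$. All functions are measurable.

The action sets, payoffs, shock distributions, noise level and rule for choosing among maximisers are unknown. Actions need not be observed. Interactions may encourage imitation or discourage it, and a tie may be present or absent at random.

The main restriction is the term $z_iy_i$. It holds, for example, when $z_i$ is a subsidy for each unit of the quantity $y_i$ and payoffs are measured in money. For $T>0$, the model includes auto-logistic regression (Besag, 1974) and the stationary law of logit dynamics in potential games (Blume, 1993).

**Assumption 3 (Randomisation).** The dose vector $z\in[0,1]^n$ is drawn from a design chosen by the experimenter, independently of $\omega$. The data are $z$ and $Y_i=\tilde y_i(z,\omega)$ for $i=1,\dots,n$.

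Designs and estimators may depend on the network. The minimax risk of an estimand is the infimum, over designs and estimators, of the largest mean absolute error among mechanisms satisfying Assumptions 1 and 2. Along a sequence of networks, we call the estimand *recoverable* if this risk tends to zero.

The most familiar estimand fails this requirement.

**Proposition 1 (Fixed-Dose Contrasts).** Let $0\le u_0<u_1\le1$. On every connected network, the minimax risk for $\mu_n(u_1)-\mu_n(u_0)$ is at least $1/8$.

The obstruction is a tipping point at one of the two doses. It motivates averaging over doses.

**Definition 1 (Dose-Averaged Estimand).** Let $\psi(u)=\nu([0,u])$ for a finite signed measure $\nu$ on $[0,1]$, and write $\|\psi\|=|\nu|([0,1])$. The estimand is $\tau_n$ in (1.1), and its minimax risk is $\mathcal R_n$. We call $\psi$ a *contrast* if $\int_0^1\psi=0$ and

$$
\Psi:=\max_{0\le a\le1}\Big|\int_a^1\psi(u)\,du\Big|>0 .
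$$

**Example 1 (High versus low doses).** For disjoint intervals $I_1$ and $I_0$ of the form $[a,b)$, take $\psi=\mathbf 1_{I_1}/|I_1|-\mathbf 1_{I_0}/|I_0|$. Then $\tau_n$ compares a network-wide dose drawn from $I_1$ with one drawn from $I_0$.

**Example 2 (Average marginal effect).** If $\varphi$ is twice continuously differentiable and vanishes at $0$ and $1$, then $\psi=-\varphi'$ gives $\tau_n=\int\varphi\,d\mu_n$. Jumps of $\mu_n$ at tipping points are counted in this average.

These are network-wide versions of the region contrasts and weighted derivatives in Yang (2025).

## 3. Recoverability on an Arbitrary Network

For a partition $\mathcal B$ of the units, define

$$
\varepsilon(\mathcal B)=\frac1{2n}\sum_{B\in\mathcal B}W_B,\qquad
\delta(\mathcal B)=\frac1n\Big(\sum_{B\in\mathcal B}|B|^2\Big)^{1/2},\qquad
\rho_n=\min_{\mathcal B}\{\varepsilon(\mathcal B)+\delta(\mathcal B)\}.
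$$

Every partition has $\delta\ge n^{-1/2}$. The partition with one cluster shows that $\rho_n\le1$.

**Definition 2 (Cluster-Dose Design).** Draw independent uniform variables $u_B$ on $[0,1]$, and give dose $u_B$ to every unit in $B$. With $M_B=\sum_{i\in B}Y_i$, the estimator is

$$
\hat\tau_n=\frac1n\sum_{B\in\mathcal B}\psi(u_B)M_B .
$$

Our first theorem compares this estimator with one computed from isolated clusters.

**Theorem 1 (Decoupling).** Suppose that Assumptions 1–3 hold, and use the cluster-dose design with any partition. There are functions $m_B(u)\in[0,|B|]$, depending on the environment only through $(\omega_i)_{i\in B}$, such that the sum of independent terms $\hat\tau_n^\circ=n^{-1}\sum_B\psi(u_B)m_B(u_B)$ satisfies

$$
|\mathbb E\hat\tau_n^\circ-\tau_n|\le\|\psi\|\,\varepsilon,\qquad
\mathbb E|\hat\tau_n-\hat\tau_n^\circ|\le\|\psi\|\big(4\varepsilon+12\sqrt{\varepsilon\delta}+6n^{-1/2}\big). \tag{3.1}
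$$

Consequently,

$$
\mathbb E|\hat\tau_n-\tau_n|\le13\,\|\psi\|\,(\varepsilon+\delta). \tag{3.2}
$$

If the clusters are disconnected from one another, then $\varepsilon=0$ and $n\delta^2$ is the average size of the cluster containing a unit. In that case (3.2) has the order of Yang's bound for independent blocks. In general, the additional error is linear in the weight of the cut ties. Bounding each cluster separately would give only $\sqrt\varepsilon$.

No other procedure can improve substantially on (3.2).

**Theorem 2 (Minimax Risk).** Under Assumptions 1–3, for every network and every contrast $\psi$,

$$
\frac{\Psi}{128\pi}\,\frac{\rho_n}{\log(e/\rho_n)}\le\mathcal R_n\le13\,\|\psi\|\,\rho_n .
$$

The lower bound holds already for non-random mechanisms with $T=0$, two actions per unit, and interactions that reward agreement.

The logarithmic factor depends only on $\rho_n$, so the theorem identifies the boundary of recoverability exactly. Call a set $B$ a *$\phi$-expander* if

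$$
w(A,B\setminus A)\ge\phi\min\{|A|,|B\setminus A|\}\qquad\text{for all }A\subset B .
$$

**Corollary 1 (Boundary of Recoverability).** Under Assumptions 1–3, for a fixed contrast and a sequence of networks, the following are equivalent.

- (a) The estimand $\tau_n$ is recoverable.
- (b) $\rho_n\to0$.
- (c) For every $\phi>0$, only finitely many of the networks contain a $\phi$-expander with at least $\phi n$ units.

Bounded degree is thus insufficient. A large expander can act as a single experimental unit under every assignment. Spatial networks behave differently.

**Corollary 2 (Spatial Networks).** Suppose that Assumptions 1–3 hold, and fix a contrast.

- (a) On $\{1,\dots,L\}^d$, with $n=L^d$ and a fixed weight $w_0>0$ on nearest-neighbour ties, $\mathcal R_n\asymp n^{-1/(d+2)}$.
- (b) On planar networks with $\max_i\sum_jw_{ij}$ bounded, $\mathcal R_n=O(n^{-1/4})$. The square lattice shows that this order cannot be improved over that class.

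The same experiment also recovers the whole curve in an integrated sense, despite Proposition 1.

**Corollary 3 (Dose–Response Curve).** Under Assumptions 1–3, the cluster-dose design with an optimal partition admits an estimator $\hat\mu_n$ satisfying $\mathbb E\int_0^1|\hat\mu_n-\mu_n|\le C\sqrt{\rho_n}$, for an absolute constant $C$.

## 4. Asymptotic Normality and Variance Estimation

Fix $\psi$, and consider a sequence of cluster-dose experiments. Define

$$
\xi_B=\psi(u_B)M_B,\qquad
\sigma_n^2=\frac1{n^2}\sum_B\mathbb V[\xi_B],\qquad
\hat\sigma_n^2=\frac1{n^2}\sum_B\big(\xi_B-|B|\hat\tau_n\big)^2 .
$$

The quantity $\sigma_n^2$ omits all covariances between clusters. The statistic $\hat\sigma_n^2$ is the usual cluster-robust variance estimator, and needs no knowledge of unit-level effects.

**Assumption 4 (Cluster Sizes).** As $n\to\infty$, we have $\varepsilon/\delta\to0$, $\sqrt n\,\delta\to\infty$ and $\max_B|B|/(n\delta)\to0$.

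Such partitions exist whenever $\rho_n\to0$. Start from an optimal partition, and choose $k\to\infty$ with $k\rho_n\to0$. Merge its clusters into $k$ groups, always adding the next cluster to the smallest group. Each group then has $n/k+O(n\rho_n)$ units, and $\varepsilon\le\rho_n$. On a lattice, boxes of side $\ell$ suffice if $n^{1/(d+2)}\ll\ell\ll n^{1/d}$, whatever the fixed value of $w_0$.

**Assumption 5 (Non-Degeneracy).** $\liminf_n\sigma_n/\delta>0$.

**Theorem 3 (Cluster-Robust Inference).** Under Assumptions 1–5,

$$
\frac{\hat\tau_n-\tau_n}{\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad
\hat\sigma_n^2=\sigma_n^2+\frac1{n^2}\sum_B\big(\mathbb E\xi_B-|B|\tau_n\big)^2+o_p(\sigma_n^2).
$$

The normal confidence interval based on $\hat\sigma_n$ therefore has at least its nominal asymptotic coverage. Its coverage is asymptotically exact if the middle term is $o(\sigma_n^2)$.

The middle term is the familiar excess due to effect heterogeneity between clusters. Dependence between clusters requires no further correction.

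## 5. Two Further Outcome Models

The boundary in Corollary 1 does not require a potential function. It also follows from an inequality stated directly on the potential outcomes.

**Assumption 6 (Local Law of Supply).** Outcomes lie in $[0,1]$. For every set $B$, and all $(z,\omega)$ and $(z',\omega')$ with $\omega_i=\omega_i'$ for $i\in B$,

$$
\sum_{i\in B}(z_i-z_i')\big\{\tilde y_i(z,\omega)-\tilde y_i(z',\omega')\big\}\ge-2W_B .
$$

A group thus responds in the direction of its incentives, up to an allowance for its outside ties. The assumption holds under Assumption 2 with $T=0$. To see this, exchange the actions on $B$ between the two maximisers and add the two optimality inequalities.

**Theorem 4 (Recoverability without a Potential).** Under Assumptions 1, 3 and 6, every cluster-dose design satisfies

$$
\mathbb E|\hat\tau_n-\tau_n|\le\|\psi\|_\infty\big(16\sqrt\varepsilon+\delta\big).
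$$

Corollary 1 remains true with Assumption 6 in place of Assumption 2.

For a binary treatment, let the dose be the probability of treatment. The cluster-dose design is then a randomised saturation design (Hudgens and Halloran, 2008; Baird et al., 2018) with uniformly distributed saturations. The curve $\mu_n(u)$ is the mean outcome when all units are treated independently with probability $u$.

**Theorem 5 (Binary Treatments).** Given $z$, let $D_i\sim\mathrm{Bernoulli}(z_i)$ independently. Given $(z,D)$, let $Y\in\{0,1\}^n$ have law proportional to

$$
\exp\Big\{\sum_i(\alpha_i+\beta_iD_i)y_i+\sum_{i<j}J_{ij}y_iy_j\Big\},
$$

with unknown constants satisfying $0\le J_{ij}\le w_{ij}$ and $\beta_i\ge\beta>0$. Then every cluster-dose design satisfies

$$
\mathbb E|\hat\tau_n-\tau_n|\le\|\psi\|_\infty\Big(\frac{4\varepsilon}{1-e^{-\beta}}+\delta\Big).
$$

With non-negative peer effects, the upper rate of Theorem 2 therefore extends to binary treatments and to unknown, unequal treatment coefficients.

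## 6. Conclusion

For the equilibrium mechanisms studied here, recoverability depends on the estimand and on the network. Fixed-dose contrasts can be decided by a single shock. Dose-averaged contrasts are recoverable exactly when the network contains no large expander. Randomising a continuous dose across clusters is minimax up to a factor of order $\log(e/\rho_n)$ on every network, and up to a constant on lattices.

These conclusions have limits. A shock that enters every unit's payoff directly is excluded by Assumptions 1 and 2. The measured outcome must be the quantity that the treatment encourages. The lower bounds use noiseless mechanisms, and we do not claim them for a fixed $T>0$ or for the model of Theorem 5. We have not determined whether the logarithmic factor in Theorem 2 can be removed on general networks.

## Appendix A. Notation Summary

| Symbol | Meaning |
|---|---|
| $W_B$ | Weight of the ties leaving $B$ |
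| $W=n\varepsilon$ | Total weight between clusters, so that $\sum_BW_B=2W$ |
| $S=n\delta$ | Euclidean norm of the vector of cluster sizes |
| $u_B$, $M_B$ | Dose and total outcome of cluster $B$ |
| $F$, $f_B$ | Value functions of the network and of an isolated cluster |
| $m_B$ | Right derivative of $f_B$ |
| $R$ | Remainder $F-\sum_Bf_B$ |
| $\rho_n$, $\mathcal R_n$ | Optimal partition cost and minimax risk |

## Appendix B. Lemmas and Proofs

### B.1 The upper bound

Fix the unit shocks $\omega_1,\dots,\omega_n$. For all $z\in\mathbb R^n$, define

$$
F(z)=\max_xH(x;z,\omega)\quad\text{if }T=0,\qquad
F(z)=T\log\sum_xe^{H(x;z,\omega)/T}\quad\text{if }T>0 .
$$

Define $f_B(u)$ in the same way, using only the terms of $H$ internal to $B$ and a common dose $u\in\mathbb R$. This function is convex. Its right derivative $m_B$ is non-decreasing and takes values in $[0,|B|]$.

For a vector $\mathbf u=(u_B)$ of cluster doses, write $F(\mathbf u)$ for the value at the corresponding unit doses, and set

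$$
R(\mathbf u)=F(\mathbf u)-\sum_Bf_B(u_B).
$$

Doses outside $[0,1]$ occur only as arguments of these functions.

**Lemma 1.** Conditionally on the unit shocks, the following hold.

- (a) For $z\in[0,1]^n$ and $v\in\mathbb R^n$,
$$\mathbb E\big[\{\langle v,\tilde y(z,\omega)\rangle-F(z+v)+F(z)\}_+\big]\le1.$$
- (b) We have $0\le R\le W$. Changing $u_B$ alone changes $R$ by at most $W_B$.
- (c) The function $u\mapsto\sum_i\mathbb E\,\tilde y_i(u\mathbf 1,\omega)$ is non-decreasing, and its integral over $[a,1]$ is $F(\mathbf 1)-F(a\mathbf 1)$.

*Proof.* Let $Q$ be the expression in braces in (a). If $T=0$, evaluating $H(\cdot\,;z+v,\omega)$ at $X(z,\omega)$ shows that $Q\le0$. If $T>0$, then $\mathbb Ee^{Q/T}=1$. Since $Q_+\le Te^{Q/T}$, we obtain $\mathbb EQ_+\le T\le1$.

Adding a function with values in $[0,b]$ to $H$ increases $F$ by an amount in $[0,b]$. Applying this to all ties between clusters gives $0\le R\le W$. Applying it only to the ties leaving $B$ shows that $R$ is the sum of a function not involving $u_B$ and a term in $[0,W_B]$. This proves (b).

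The function in (c) is a subgradient of the convex function $u\mapsto F(u\mathbf 1)$. For $T=0$ this follows from $Q\le0$, and for $T>0$ it follows by differentiation. Both assertions in (c) are consequences. ∎

*Proof of Theorem 1.* The differences in (3.1) are linear in $\psi$, and $\psi=\int\mathbf 1_{[a,1]}\,\nu(da)$. It therefore suffices to prove (3.1) for $\psi=\mathbf 1_{[a,1]}$, for which $\|\psi\|=1$. Lemma 1 gives

$$
n(\tau_n-\mathbb E\hat\tau_n^\circ)=\mathbb E\{R(\mathbf 1)-R(a\mathbf 1)\}\in[-W,W],
$$

which is the first inequality.

For the second, condition on the unit shocks. Write $\psi_B=\psi(u_B)$ and

$$
\Delta=\sum_B\psi_B\{M_B-m_B(u_B)\}.
$$

Fix a sign $s\in\{-1,1\}$ and a number $\lambda>0$. We bound $\mathbb E(s\Delta)_+$.

*Step 1: grouping the clusters.* Let $t_j=2^jn^{-1/2}$ for $j\ge0$. Place $B$ in the class $\mathcal C_j$, where $j$ is the smallest index with $t_j\ge\lambda W_B/|B|$, and put $t_B=t_j$. Then

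$$
\frac{W_B}{t_B}\le\frac{|B|}{\lambda},\qquad
\sum_Bt_B|B|\le\sqrt n+4\lambda W,\qquad
\sum_j\frac1{t_j}\le2\sqrt n . \tag{B.1}
$$

*Step 2: finite differences.* Obtain $\mathbf u^j$ from $\mathbf u$ by replacing $u_B$ with $u_B+st_j\psi_B$ for every $B\in\mathcal C_j$. Conditionally on $\mathbf u$, Lemma 1(a) gives

$$
s\sum_{B\in\mathcal C_j}\psi_BM_B\le\frac{F(\mathbf u^j)-F(\mathbf u)+e_j}{t_j},
\qquad e_j\ge0,\quad\mathbb Ee_j\le1 .
$$

Summing over the non-empty classes yields

$$
s\Delta\le\sum_Br_B+\sum_jZ_j+\sum_j\frac{e_j}{t_j}, \tag{B.2}
$$

where

$$
r_B=\frac{f_B(u_B+st_B\psi_B)-f_B(u_B)}{t_B}-s\psi_Bm_B(u_B),\qquad
Z_j=\frac{R(\mathbf u^j)-R(\mathbf u)}{t_j}.
$$

By convexity, $0\le r_B\le|m_B(u_B+st_B)-m_B(u_B)|$. Since $m_B$ is monotone with total variation at most $|B|$,

$$
\int_{\mathbb R}|m_B(u+st)-m_B(u)|\,du\le t|B|\qquad(t>0). \tag{B.3}
$$

Hence $\mathbb Er_B\le t_B|B|$.

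*Step 3: conditional means.* Let $\mathbb E_j$ denote integration over the doses in $\mathcal C_j$. The law of $u_B+st_j\mathbf 1\{u_B\ge a\}$ is within total variation distance $t_j$ of the uniform law on $[0,1]$. Replace these laws one coordinate at a time. By Lemma 1(b), each replacement changes the expectation of $R$ by at most $t_jW_B$. Therefore

$$
\sum_j|\mathbb E_jZ_j|\le\sum_BW_B=2W .
$$

*Step 4: fluctuations.* Put $Z=\sum_j(Z_j-\mathbb E_jZ_j)$, which has mean zero. Form its Doob martingale by revealing the doses one at a time, taking the classes in decreasing order of $j$.

Consider the step that reveals $u_B$, where $B\in\mathcal C_k$. For $j<k$, no dose in $\mathcal C_j$ has yet been revealed. The conditional expectation of $Z_j-\mathbb E_jZ_j$ is therefore zero both before and after this step.

For $j\ge k$, changing $u_B$ changes each of $R(\mathbf u)$ and $R(\mathbf u^j)$ by at most $W_B$. It thus changes $Z_j-\mathbb E_jZ_j$ by at most $4W_B/t_j$. Given the past, the martingale increment lies in an interval of length at most

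$$
\sum_{j\ge k}\frac{4W_B}{t_j}=\frac{8W_B}{t_B}\le\frac{8|B|}{\lambda}.
$$

Its conditional variance is at most $16|B|^2/\lambda^2$. It follows that $\mathbb EZ^2\le16S^2/\lambda^2$, and so $\mathbb EZ_+=\tfrac12\mathbb E|Z|\le2S/\lambda$.

*Step 5: conclusion.* Substituting these bounds and (B.1) into (B.2) gives

$$
\mathbb E(s\Delta)_+\le3\sqrt n+2W+4\lambda W+2S/\lambda .
$$

Add the bounds for the two signs and take the infimum over $\lambda$. The result is

$$
\mathbb E|\Delta|\le6\sqrt n+4W+12\sqrt{WS}.
$$

Averaging over the unit shocks and dividing by $n$ proves (3.1).

For general $\psi$, the summands of $\hat\tau_n^\circ$ are independent, so its standard deviation is at most $\|\psi\|\delta$. Now (3.2) follows from $2\sqrt{\varepsilon\delta}\le\varepsilon+\delta$ and $n^{-1/2}\le\delta$. ∎

### B.2 The lower bound

Suppose that the data laws $P_0$ and $P_1$ are mixtures over mechanisms whose estimands equal $\tau^0$ and $\tau^1$, respectively. Integrating the triangle inequality against $\min(P_0,P_1)$ shows that every estimator has maximum mean absolute error at least

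$$
\tfrac12|\tau^1-\tau^0|\,\{1-\mathrm{TV}(P_0,P_1)\}. \tag{B.4}
$$

*Proof of Proposition 1.* Take $T=0$, $y_i=x_i\in\{0,1\}$ and $U_{ij}=w_{ij}\mathbf 1\{x_i=x_j\}$. Let $U_i=-u_1x_i$ for $i\ne1$, and let $U_1=(\omega_1-u_1)x_1$, where $\omega_1=\pm(u_1-u_0)/2$. Fix a deterministic rule for choosing among maximisers.

At the common dose $u_0$, the unique maximiser is $x\equiv0$. At the common dose $u_1$, connectedness makes $x\equiv\mathbf 1\{\omega_1>0\}$ the unique maximiser. The estimand is therefore $p=\mathbb P(\omega_1>0)$. Under any design, the data laws for $p=1$ and $p=1/2$ are within total variation distance $1/2$. Apply (B.4). ∎

Call a partition with numbers $\gamma_B\ge0$ *admissible* if each $B$ is a $\gamma_B$-expander and $\sum_B\gamma_B^2\le1$. Define

$$
r=\max\Big\{\frac1n\sum_B|B|\gamma_B:\ (\mathcal B,\gamma)\text{ admissible}\Big\}.
$$

Then $r\le1$, and the partition into singletons shows that $r\ge n^{-1/2}$.

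**Lemma 2.** For every contrast, $\mathcal R_n\ge\Psi r/(16\pi)$.

*Proof.* Take an admissible pair attaining $r$, and put $h_B=\gamma_B/(4\pi)$. Choose $a$ with $|\int_a^1\psi|=\Psi$. For constants $\alpha_B\in[0,1/2]$, consider the mechanism with $T=0$, actions $x_i\in\{0,1\}$, and

$$
y_i=\alpha_B+h_Bx_i,\qquad U_i=-ah_Bx_i\qquad(i\in B).
$$

Set $U_{ij}=w_{ij}\mathbf 1\{x_i=x_j\}$ within clusters and $U_{ij}=0$ between clusters.

If $A\subset B$ is the set taking action one, the potential in $B$ equals

$$
h_B\sum_{i\in A}(z_i-a)-w(A,B\setminus A)
$$

plus terms not involving $A$. Switching the minority to the majority action gains $w(A,B\setminus A)$ and loses at most $h_B\min\{|A|,|B\setminus A|\}$. Since $B$ is a $\gamma_B$-expander, a constant profile on $B$ is optimal for every $z\in[0,1]^n$.

Let $\bar z_B$ be the mean dose in $B$. We may therefore select the maximiser for which

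$$
Y_i=\alpha_B+h_B\mathbf 1\{\bar z_B>a\}\qquad(i\in B).
$$

Because $\int\psi=0$, the estimand $\tau^1$ does not depend on $(\alpha_B)$, and $|\tau^1|=\Psi r/(4\pi)$. The same construction with all $h_B=0$ has estimand $\tau^0=0$.

Under both hypotheses, give the constants $\alpha_B$ independent priors with density $g(\alpha)=4\sin^2(2\pi\alpha)$ on $[0,1/2]$. Extended by zero, $\sqrt g$ is absolutely continuous and $\|(\sqrt g)'\|_2=2\pi$. Hence

$$
\big\|\sqrt{g(\cdot-h)}-\sqrt g\big\|_2\le2\pi|h| .
$$

The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive over products, and its square root bounds total variation. Conditionally on any $z$, the two data laws are thus within total variation distance $2\pi(\sum_Bh_B^2)^{1/2}\le1/2$. The same holds after averaging over any design. Inequality (B.4) completes the proof. ∎

**Lemma 3.** For every network, $\rho_n\le2r\log(e/r)$.

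*Proof.* For $\eta\ge0$, define

$$
\Phi(\eta)=\min_{\mathcal B}\{\varepsilon(\mathcal B)+\eta\,\delta(\mathcal B)^2\}.
$$

Let $\mathcal B_\eta$ be a minimiser, with values $\varepsilon_\eta$ and $\delta_\eta$. Splitting one of its clusters cannot reduce the objective. For $A\subset B\in\mathcal B_\eta$, this gives

$$
w(A,B\setminus A)\ge\frac{2\eta|A||B\setminus A|}{n}\ge\frac{\eta|B|}{n}\min\{|A|,|B\setminus A|\}. \tag{B.5}
$$

The numbers $\gamma_B=\min\{\eta,1/\delta_\eta\}\,|B|/n$ are therefore admissible. Consequently,

$$
r\ge\min\{\eta\delta_\eta^2,\ \delta_\eta\}.
$$

If $0<\eta\le1/r$, either alternative implies $\delta_\eta^2\le r/\eta$. We also have $\delta_\eta\le1$.

The function $\Phi$ is continuous and piecewise linear, with $\Phi(0)=0$. Its derivative is $\delta_\eta^2$ except at finitely many points. Hence

$$
\Phi(1/r)\le\int_0^{1/r}\min\{1,r/\eta\}\,d\eta=r+2r\log(1/r).
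$$

At $\eta=1/r$, we have $\varepsilon_\eta\le\Phi(1/r)$ and $\delta_\eta\le r$. Adding these inequalities proves the claim. ∎

*Proof of Theorem 2.* The upper bound is (3.2) for an optimal partition.

For the lower bound, put $q=\log(e/\rho_n)\ge1$ and $r_0=\rho_n/(8q)$. Then $\log(e/r_0)=q+\log8+\log q<4q$, so $2r_0\log(e/r_0)<\rho_n$. The function $t\mapsto t\log(e/t)$ is increasing on $(0,1]$. Lemma 3 therefore gives $r\ge r_0$, and Lemma 2 finishes the proof. ∎

*Proof of Corollary 1.* Theorem 2 shows that (a) and (b) are equivalent.

Suppose that a network contains a $\phi$-expander $B$ with $|B|\ge\phi n$, so that $\phi\le1$. Take $\gamma_B=\phi$, and make every other unit a singleton with $\gamma=0$. This gives $r\ge\phi^2$. By Lemma 2, (a) implies (c).

Conversely, suppose that $\rho_n\ge b>0$, and take $\eta=b/2$. The one-cluster partition gives $\varepsilon_\eta\le\Phi(\eta)\le b/2$, so $\delta_\eta\ge b/2$. The largest cluster of $\mathcal B_\eta$ then has at least $n\delta_\eta^2\ge nb^2/4$ units. By (B.5), it is a $(b^3/8)$-expander. Thus (c) implies (b). ∎

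*Proof of Corollary 2.* For (a), let $\ell=\lfloor n^{1/(d+2)}\rfloor$, and partition the lattice into boxes with side lengths in $[\ell,2\ell)$. Then $\varepsilon\le dw_0/\ell$ and $\delta^2\le(2\ell)^d/n=O(\ell^{-2})$. Theorem 1 gives the upper bound.

Within a box $B$, join each ordered pair of units by the path that changes coordinates one at a time, in a fixed order. Each edge is used by at most $2\ell|B|$ paths. Every path from $A$ to $B\setminus A$ crosses the cut, so

$$
w(A,B\setminus A)\ge\frac{w_0|A||B\setminus A|}{2\ell|B|}\ge\frac{w_0}{4\ell}\min\{|A|,|B\setminus A|\}.
$$

There are at most $n/\ell^d=O(\ell^2)$ boxes. Hence $\gamma_B=c/\ell$ is admissible for a sufficiently small $c=c(d,w_0)$. Lemma 2 gives the matching lower bound.

For (b), Lipton and Tarjan (1980) show that, for $1\le m\le n$, deleting $O(n/\sqrt m)$ vertices from a planar graph leaves components of size at most $m$. Use these components and the deleted singletons as clusters. Then $\varepsilon=O(m^{-1/2})$ and $\delta\le\sqrt{m/n}$. Take $m=\lceil\sqrt n\rceil$. ∎

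*Proof of Corollary 3.* Divide $[0,1]$ into $k$ equal intervals. On each interval $I$, let $\hat\mu_n$ be the estimator for $\psi=k\mathbf 1_I$, which has $\|\psi\|\le2k$.

By Lemma 1(c), $\mu_n$ is non-decreasing with values in $[0,1]$. Replacing it by its interval averages therefore costs at most $1/k$ in $L^1$. Theorem 1 bounds the total risk by $26k\rho_n+1/k$. Take $k=\lceil\rho_n^{-1/2}\rceil$. ∎

### B.3 Inference

*Proof of Theorem 3.* Apply Lemma 1(a) with $v=\pm t\mathbf 1_B$. Together with Lemma 1(b) and convexity, it gives

$$
\pm\{M_B-m_B(u_B)\}\le|m_B(u_B\pm t)-m_B(u_B)|+\frac{W_B+e_\pm}{t},
$$

where $e_\pm\ge0$ and $\mathbb Ee_\pm\le1$. Using (B.3) and optimising over $t$, we obtain

$$
\mathbb E|M_B-m_B(u_B)|\le4\sqrt{|B|(W_B+1)} .
$$

The difference is at most $|B|$ in absolute value, and $|B|\le S$. Write $\xi_B^\circ=\psi(u_B)m_B(u_B)$. The Cauchy–Schwarz inequality and Assumption 4 now give

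$$
\sum_B\mathbb E(\xi_B-\xi_B^\circ)^2\le4\|\psi\|^2S\sqrt{2WS+n}=o(S^2). \tag{B.6}
$$

By (B.6) and Assumption 5, $\sum_B\mathbb V[\xi_B^\circ]/(n^2\sigma_n^2)\to1$. The variables $\xi_B^\circ$ are independent and bounded in absolute value by $\|\psi\|\max_B|B|=o(S)$. Lindeberg's theorem therefore gives

$$
(\hat\tau_n^\circ-\mathbb E\hat\tau_n^\circ)/\sigma_n\xrightarrow{d}\mathcal N(0,1).
$$

Both bounds in (3.1) are $o(\delta)$, which proves the first assertion.

Next, $\delta^2\le\max_B|B|/n=o(\delta)$, so $\delta\to0$ and $\hat\tau_n-\tau_n=o_p(1)$. By (B.6), the vectors $(\xi_B-|B|\hat\tau_n)_B$ and $(\xi_B^\circ-|B|\tau_n)_B$ are at Euclidean distance $o_p(S)$. Both have norm $O(S)$, so their squared norms differ by $o_p(S^2)$.

The squared norm of the second vector is a sum of independent terms, with variance $O(\sum_B|B|^4)=o(S^4)$. Another application of (B.6) shows that its mean is

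$$
\sum_B\mathbb E(\xi_B-|B|\tau_n)^2+o(S^2)
=n^2\sigma_n^2+\sum_B(\mathbb E\xi_B-|B|\tau_n)^2+o(S^2).
$$

This proves the expansion of $\hat\sigma_n^2$. The coverage statements follow from Slutsky's theorem. ∎

### B.4 The further models

*Proof of Theorem 4.* Let $m_B(u)$ now be the total outcome in $B$ when $B$ receives dose $u$, all other doses are zero, and all shocks other than $(\omega_i)_{i\in B}$ are frozen at fixed values. Extend it by zero for $u<0$ and by $|B|$ for $u>1$.

Consider any assignment and environment that give $B$ the dose $u$ and the same shocks. By Assumption 6, for every $t>0$ the total outcome in $B$ lies in

$$
\big[m_B(u-t)-2W_B/t,\ \ m_B(u+t)+2W_B/t\big].
$$

This interval also contains $m_B(u)$. Its length integrates over $u\in[0,1]$ to at most $2t|B|+4W_B/t$. Optimising $t$ for each cluster and summing gives at most $\sum_B2\sqrt{8|B|W_B}\le8n\sqrt\varepsilon$.

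Define $\hat\tau_n^\circ$ from these functions as before. Apply the preceding bound first to the experiment and then to the assignments $u\mathbf 1$. It shows that each of $\mathbb E|\hat\tau_n-\hat\tau_n^\circ|$ and $|\tau_n-\mathbb E\hat\tau_n^\circ|$ is at most $8\|\psi\|_\infty\sqrt\varepsilon$. The standard deviation of $\hat\tau_n^\circ$ is at most $\|\psi\|_\infty\delta$, which proves the inequality.

The mechanisms of Lemma 2 satisfy Assumption 6. The lower bound of Theorem 2 therefore still applies, and Corollary 1 follows. ∎

*Proof of Theorem 5.* Given $D$, generate $Y^+$ and $Y^-$ independently across clusters. For each cluster, use its conditional law with all outside outcomes set to one and to zero, respectively.

We use the single-site form of Holley's (1974) inequality. A positive law on $\{0,1\}^n$ is stochastically smaller than another if its conditional success probabilities are no larger whenever its conditioning configuration is no larger. Since $J_{ij}\ge0$, the laws of $Y^-$, $Y$ and $Y^+$ given $D$ are stochastically increasing in that order.

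Let $F_B^\pm(D)$ be the logarithms of the two normalising constants in cluster $B$, and put $p_i^\pm=\mathbb E(Y_i^\pm\mid D)$. Then $0\le F_B^+-F_B^-\le W_B$. For $i\in B$, the increment of $F_B^\pm$ from $D_i=0$ to $D_i=1$ is

$$
\log\{1+(e^{\beta_i}-1)p_i^\pm\}\Big|_{D_i=0}
=-\log\{1-(1-e^{-\beta_i})p_i^\pm\}\Big|_{D_i=1}.
$$

Both expressions have derivative at least $1-e^{-\beta}$ with respect to $p_i^\pm$. The increment of $F_B^+-F_B^-$ is therefore at least $(1-e^{-\beta})(p_i^+-p_i^-)$, at either value of $D_i$.

Let $\mathbb E_u$ denote expectation when $B$ has saturation $u$. The derivative in $u$ of $\mathbb E_u(F_B^+-F_B^-)$ is the sum of the expected increments. Integrating it gives

$$
\int_0^1\sum_{i\in B}\mathbb E_u(p_i^+-p_i^-)\,du\le\frac{W_B}{1-e^{-\beta}} . \tag{B.7}
$$

Couple the outcomes so that $Y^-\le Y$, and let $\hat\tau_n^-$ be the estimator computed from $Y^-$. By the stochastic ordering and (B.7), each of $\mathbb E|\hat\tau_n-\hat\tau_n^-|$ and $|\tau_n-\mathbb E\hat\tau_n^-|$ is at most $2\|\psi\|_\infty\varepsilon/(1-e^{-\beta})$. The cluster terms of $\hat\tau_n^-$ are independent, so its standard deviation is at most $\|\psi\|_\infty\delta$. Adding the three bounds proves the theorem. ∎
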